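# Trading Speed for Accuracy: The Threshold Exponent 2/5 for Root-n Inference on Subgraph Densities of Bounded Sparse Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the density of a fixed subgraph can be estimated from one $n$-node network, drawn from a bounded sparse graphon with degree scale $d$, when computation is unrestricted. For every subgraph we construct an estimator whose error is at most
$$n^{-1/2}+\min\{1/d,\ \sqrt{n/d^5}\},$$
up to logarithmic factors. No smoothness or rank assumption is needed. We prove a matching lower bound for every subgraph containing two triangles with a common edge, which includes all cliques on at least four vertices. For these subgraphs, uniformly $\sqrt n$-consistent estimation is impossible when $d=o(n^{2/5})$. Once $d$ exceeds $n^{2/5}$ by a polylogarithmic factor, it is possible for every subgraph, even one that does not occur in the network, and a linear multiplier bootstrap is valid under a non-degeneracy condition. The estimator is defined by exhaustive search and is not a polynomial-time procedure.

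## 1 Introduction

Subgraph densities are the basic parameters of nonparametric network analysis. Inference for them nearly always starts from a subgraph count. Lin, Lunde and Sarkar (2020) approximate such counts by randomization, and determine how much computation is enough to keep a multiplier bootstrap $\sqrt n$-consistent at a given sparsity level. The accurate end of their trade-off is the exact count.

The exact count is itself poor when the network is sparse and the subgraph is dense. With degree scale $d$, the count of $r$-cliques is $\sqrt n$-consistent only if $d$ is at least of order $n^{1-2/r}$. If $d\ll n^{1-2/(r-1)}$, the count is zero with high probability. This raises the question of whether such sparsity conditions belong to the problem or only to the statistic.

Our first contribution is an estimator whose rate, apart from constants and logarithms, does not depend on the subgraph:

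| Degree scale | Error, up to logarithms |
|---|---|
| $1\le d\le n^{1/3}$ | $1/d$ |
| $n^{1/3}\le d\le n^{2/5}$ | $\sqrt{n/d^5}$ |
| $n^{2/5}\le d\le n$ | $n^{-1/2}$ |

For example, at $d=n^{0.41}$ the network contains no 5-clique with high probability. Nevertheless, the density of any fixed clique in a bounded graphon can be estimated at rate $n^{-1/2}$.

Our second contribution is a lower bound showing that all three regimes are optimal for every subgraph containing a *diamond*, that is, $K_4$ minus an edge. All cliques on at least four vertices are therefore equally hard to estimate, up to logarithms.

Section 2 discusses related work and Section 3 fixes the setting. Section 4 defines the estimator and the bootstrap, and Section 5 states the results. All proofs are in the Supplement.

## 2 Related work

Bickel, Chen and Levina (2011) proved central limit theorems for sparse subgraph counts. Chatterjee et al. (2025) obtain asymptotic normality for every subgraph above its containment threshold. Zhang and Xia (2022) and Lin, Lunde and Sarkar (2020) study higher-order accuracy, and Shao, Xia and Zhang (2023) treat incomplete counts. These results describe counts, so they need the subgraph to occur.

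The closest earlier route that avoids counting goes through the cut norm; see Borgs et al. (2021) and Klopp and Verzelen (2019). The latter show that the optimal cut-norm error for the rescaled probability matrix is of order $d^{-1/2}$. Projecting onto bounded matrices and applying the classical counting lemma gives error $n^{-1/2}+d^{-1/2}$ for any subgraph. That bound is of order $n^{-1/2}$ only for dense networks.

We borrow several ideas. Correcting a pilot estimate by higher-order terms follows Robins et al. (2008). Making a residual uncorrelated with all simple tests goes back to Frieze and Kannan (1999) and Trevisan, Tulsiani and Vadhan (2009), and we measure simplicity by description length, as in Barron and Cover (1991). Our coding lemma was suggested by Aaronson's (2007) theorem on learning quantum states. Its proof uses a symmetrization argument of Plan and Vershynin (2014).

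The lower bound uses the information-percolation method of Polyanskiy and Wu (2018) and Abbe and Boix-Adserà (2020). It is applied to a variant of the high-dimensional geometric graphs studied by Bubeck et al. (2016).

## 3 Problem setup and notation

### 3.1 The sparse graphon model

Let $\mathcal W$ be the class of all symmetric measurable $w:[0,1]^2\to[0,1]$. Given i.i.d. uniform $X_1,\dots,X_n$, we observe independent edges
$$A_{ij}\sim\mathrm{Bernoulli}(\rho\,\Theta_{ij}),\qquad \Theta_{ij}=w(X_i,X_j),\quad i<j,$$
with $\Theta$ symmetric and $\Theta_{ii}=0$. Put $d=n\rho\in[1,n]$ and $\lambda=d^{-1/2}$. We take $\rho$ as known; Remark 2 treats unknown $\rho$.

### 3.2 Subgraph densities

Fix a simple graph $R$ with $r$ vertices and $s$ edges. The parameter is
$$t(R,w)=\int\prod_{uv\in E(R)}w(x_u,x_v)\,dx .$$
Up to a combinatorial constant, this is the limit as $\rho\to0$ of the normalized expected count in Lin, Lunde and Sarkar (2020). For a matrix $M$, define $t(R,M)$ by averaging over $[n]^r$. Then $t(R,\Theta)$ is within $O(1/n)$ of a bounded U-statistic with mean $t(R,w)$. Write
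$$\mathcal R(n,d)=\inf_{\hat T}\sup_{w\in\mathcal W}E|\hat T-t(R,w)|,\qquad \varepsilon=\min\{1/d,\ \sqrt{n/d^5}\}.$$

Positive constants $C,c$ depend only on $R$, and $n$ is sufficiently large. We write $a\lesssim b$, or $a=\tilde O(b)$, for $a\le C(\log n)^cb$.

### 3.3 Preliminaries on description length

Finite sets carry the uniform measure, and $E_x$ is the average over $x$. Inner products and $L^p$ norms are normalized accordingly, and $\|\cdot\|$ is the $L^2$ norm. A matrix, or *kernel*, acts by $Kf(x)=E_yK(x,y)f(y)$. Products of kernels are operator products, in which a vector acts by pointwise multiplication.

Fix a universal Turing machine. The *cost* of an $n\times n$ kernel is the length in bits of the shortest program that prints it, given $n$ and $d$. Fewer than $2^{b+1}$ kernels have cost at most $b$. We bound costs by describing a message and a decoder.

Numbers are bounded by a fixed power of $n$ and are stored to a sufficiently fine inverse-polynomial precision, so each takes $O(\log n)$ bits. The resulting $O(n^{-10})$ errors are not displayed.

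A symmetric $\Delta\in[-1,1]^{n\times n}$ is **incompressible** if
$$|\langle\Delta,K\rangle|\le C_0\big(\lambda\sqrt k\,\|K'\|+\|K''\|_1\big)\tag{1}$$
whenever $k\ge1$, $K$ has cost at most $nk$, and $K=K'+K''$. Here $C_0$ is a fixed large constant, and the summands may have any cost. A rank-one kernel has cost $O(n\log n)$, so (1) implies $\|\Delta\|_{\rm op}\lesssim\lambda$.

## 4 Proposed procedures

First delete edges independently so that $d$ becomes the largest power of 4 not exceeding $\min\{d,n^{0.45}\}$. If this value is below $\log^3n$, return zero; the claimed upper bounds are then trivial. The construction and its analysis may thus assume
$$\log^3n\le d\le n^{0.45},\qquad d\text{ is a power of }4.\tag{2}$$
Give each edge an independent uniform color in $\{1,2,3,4\}$. Let $Y_j$ be $4/\rho$ times the adjacency matrix of color $j$.

### 4.1 Two pilot estimates

Let $C_1$ be a large constant. A symmetric $M\in[0,1]^{n\times n}$ *fits* $Y$ if
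$$|\langle Y-M,K\rangle|\le C_1\big(\lambda\sqrt k\,\|K\|+\lambda^2k\,\|K\|_\infty\big)\tag{3}$$
for all integers $k\ge1$ and all $K$ of cost at most $nk$.

Let $\hat\Theta$ be any matrix fitting $Y_1$. Let $\mathcal B$ be the set of pointwise products of at most $r$ columns of $\hat\Theta$.

Let $\tilde\Theta$ be any matrix that fits $Y_3$, with the machine now also given $\hat\Theta$ and $Y_2$, and that satisfies
$$\max_{b\in\mathcal B}\|(\tilde\Theta-\hat\Theta)\,b\,(Y_2-\tilde\Theta)\|_\infty\le C_1\lambda\sqrt{\log n}.\tag{4}$$
If either pilot does not exist, use the zero matrix. Put $\Delta=\Theta-\hat\Theta$ and $\tilde\Delta=\tilde\Theta-\hat\Theta$.

**Lemma 1.** *Under (2), with probability $1-O(n^{-5})$, both $\Delta$ and $\tilde\Delta$ are incompressible, and for every $b\in\mathcal B$ the kernel $D_b=\Delta b\Delta-\tilde\Delta b\tilde\Delta$ satisfies*
$$\big\|D_b\,\mathbf 1\{|D_b|>\sqrt\lambda\}\big\|^2\lesssim\lambda^3.\tag{5}$$

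### 4.2 The corrected estimator

For a tuple $\mathbf i\in[n]^r$ and an edge $e=uv$ of $R$, abbreviate $M_{i_ui_v}$ to $M_e$. Then
$$t(R,\Theta)=\sum_{F\subseteq E(R)}E_{\mathbf i}\prod_{e\in F}\Delta_e\prod_{e\notin F}\hat\Theta_e.\tag{6}$$
We estimate some terms using $Z=Y_4-\hat\Theta$ and drop the others.

If the original $d$ is below $n^{1/3}$, set $\phi_F=0$ when $F$ contains two disjoint edges. Otherwise set $\phi_F=\prod_{e\in F}Z_e$.

If the original $d$ is at least $n^{1/3}$, there are three cases. A *house* is a 5-cycle with one chord.

* $F$ is **heavy** if it contains three disjoint edges, a house, or $K_4$. Set $\phi_F=0$.
* $F$ is **light** if it is not heavy and contains no $K_{2,3}$. Set $\phi_F=\prod_{e\in F}Z_e$.
* Otherwise $F$ is a **book**. Let the *hubs* $x,x'$ be the two-vertex side of a $K_{2,3}$ in $F$. Their common neighbors in $F$ form the set $P$ of *pages*. Let $F_0$ consist of the edges of $F$ that do not join a hub to a page. Set
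$$\phi_F=\prod_{e\in F_0}Z_e\sum_{J\subseteq P,\ |J|\le2}\ \prod_{y\in J}\big(Z_{xy}Z_{x'y}-\tilde\Delta_{xy}\tilde\Delta_{x'y}\big)\prod_{y\in P\setminus J}\tilde\Delta_{xy}\tilde\Delta_{x'y}.$$

The estimator $\hat T_n$ is the average of $\sum_F\phi_F\prod_{e\notin F}\hat\Theta_e$ over tuples of distinct nodes, truncated to $[0,1]$.

### 4.3 Linear multiplier bootstrap

For a matrix $M$, let $g_M(i)=\sum_{v\in V(R)}E_{\mathbf i}(\prod_eM_e\mid i_v=i)$. Define $g_w$ analogously, and put $\sigma^2(w)=\operatorname{var}g_w(X_1)$. Let $\xi_i$ be i.i.d. with mean 1, variance 1 and finite third moment. We apply the linear bootstrap of Lin, Lunde and Sarkar to the pilot:
$$\hat T_n^*=\hat T_n+\frac1n\sum_{i=1}^n(\xi_i-1)\{g_{\hat\Theta}(i)-r\,t(R,\hat\Theta)\}.$$

## 5 Main results

### 5.1 Guarantees for the corrected estimator

The main tool is a deterministic counting lemma. A *configuration* consists of a fixed number of variables $x_v\in[n]$, a kernel $B_{uv}$ for each pair, and a weight $b_v$ for each variable, all with values in $[-1,1]$. Its value is
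$$t=E\prod_vb_v(x_v)\prod_{u<v}B_{uv}(x_u,x_v).$$

**Theorem 2.** *Assume (2). If two disjoint pairs of a configuration carry incompressible kernels, then $|t|\lesssim1/d$. Moreover,*
$$|t|\lesssim d^{-5/4}+d^{-5/8}n^{-1/4}$$
*if incompressible kernels lie on three disjoint pairs or on the edges of a house, or if the same incompressible kernel lies on all edges of a $K_4$.*

**Theorem 3.** *For every $R$, every $1\le d\le n$ and every $w\in\mathcal W$,*
$$E|\hat T_n-t(R,\Theta)|\le C\{\varepsilon+n^{-0.53}+(\log n)^c\,b_n\},$$
*where $b_n=1/d$ if $d<n^{1/3}$, and $b_n=d^{-5/4}+d^{-5/8}n^{-1/4}$ otherwise. Consequently,*
$$\mathcal R(n,d)\le C\{n^{-1/2}+(\log n)^c\,\varepsilon\}.$$

### 5.2 Optimality and the threshold for root-n inference

**Theorem 4.** *If $R$ contains a diamond, not necessarily induced, then for all $1\le d\le n$,*
$$\mathcal R(n,d)\ge c\,(n^{-1/2}+\varepsilon).$$

**Corollary 5.** *There is a constant $c_0=c_0(R)$ with the following properties.*

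*(a) For any $R$, if $d\ge n^{2/5}(\log n)^{c_0}$, then $\sup_wE|\hat T_n-t(R,\Theta)|=o(n^{-1/2})$. Uniformly over $w$ with $\sigma(w)$ bounded away from zero, $\sqrt n\{\hat T_n-t(R,w)\}/\sigma(w)$ is asymptotically standard normal, and*
$$\sup_u\big|P^*(\hat T_n^*-\hat T_n\le u)-P(\hat T_n-t(R,w)\le u)\big|\xrightarrow{P}0,$$
*where $P^*$ is probability over the multipliers.*

*(b) If $R$ contains a diamond and $d=o(n^{2/5})$, then $\sqrt n\,\mathcal R(n,d)\to\infty$.*

**Remark 1 (Logarithms).** For $d\ge n^{1/3}$,
$$b_n=\varepsilon^{1/2}(n^{-1/2})^{1/2}+\varepsilon^{1/4}(n^{-1/2})^{3/4}.\tag{7}$$
In this range, Theorems 3 and 4 therefore match up to constants, except in a polylogarithmic window around $d=n^{2/5}$.

**Remark 2 (Unknown sparsity).** Suppose instead that $\rho$ is unknown, $\int w=1$, and $w\le\bar C$ for a known $\bar C$. Round $2\bar C$ times the observed edge density up to a power of two, cap it at 1, and call the result $\rho'$. Outside an event of probability $O(1/n)$, $\rho'$ takes one of boundedly many deterministic values of order $\rho$, each with $\rho w/\rho'\in\mathcal W$. Run the procedure with $\rho'$, divide the estimate for $R$ by the $s$-th power of the estimate for an edge, and truncate at $\bar C^s$. The risk bound $C\{n^{-1/2}+(\log n)^c\varepsilon\}$ still holds, with $C$ depending on $\bar C$.

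## 6 Conclusion

For bounded graphons, the sparsity conditions required by counts of dense subgraphs are not information-theoretic. Up to logarithms, the diamond is as hard to estimate as any subgraph, and it places the threshold for root-$n$ inference at $d=n^{2/5}$. We do not know how much of this accuracy is attainable in polynomial time. Nor do we determine the rate for diamond-free subgraphs, which can be faster.

# Supplementary material

Sections S1 to S5 assume (2), which gives $d^2\le n$. Put $\kappa_0^2=\lambda^3+\sqrt{\lambda/n}$, so that the second bound of Theorem 2 is of order $\lambda\kappa_0$.

Besides standard scalar inequalities, we use three published tools.

* **Matrix Bernstein** (Tropp, 2012). Let $M_i$ be independent centered matrices of dimension $O(n)$, with $\|M_i\|_{\rm op}\le L$. Suppose $\sum EM_iM_i^*$ and $\sum EM_i^*M_i$ have norm at most $v$. Then $\|\sum M_i\|_{\rm op}\le C(\sqrt{v\log n}+L\log n)$, both in $L^2$ and with probability $1-n^{-10}$.
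* **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. processes $G_j(f)$ and independent signs $\epsilon_j$, the $L^2$ norm of $\sup_f|\sum_j(|G_j(f)|-E|G_j(f)|)|$ is at most four times that of $\sup_f|\sum_j\epsilon_jG_j(f)|$.
* **Embedding in $\ell_1$** (Talagrand, 1990). On an $N$-dimensional subspace of an $L^1$ space, the norm is within a factor 2 of a sum of absolute values of $O(N\log(N+1))$ linear functionals.

## S1 Proof of Lemma 1

Conditionally on $X,Y_1,\dots,Y_{j-1}$, the entries of $Y_j$ above the diagonal are independent. Their mean $\Theta_j$ is zero on previously colored pairs and is $\Theta(1+O(\rho))$ elsewhere. With probability $1-O(n^{-10})$ all degrees are at most $2d$, and then
$$\max_xE_y|\Theta_j(x,y)-\Theta(x,y)|=O(\rho),\qquad\rho\le\lambda^2.\tag{S.1}$$

Apply Bernstein's inequality with failure probability $e^{-3nk}$ to each kernel of cost at most $nk$. A union bound and (S.1) show that $\Theta$ fits $Y_1$, and that it fits $Y_3$ with the extra input. Bernstein's inequality also shows that $\Theta$ satisfies (4) in place of $\tilde\Theta$, since $|\mathcal B|\le(n+1)^r$. Thus both pilots exist.

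Let $\Gamma$ be the difference of two matrices fitting the same $Y$, so $|\Gamma|\le1$. Take $K=K'+K''$ as in (1), and put $\alpha=\|K'\|$, $\beta=\|K''\|_1$ and $\eta=\lambda\sqrt k$. Let $K^\tau$ be $K$ clipped at level $\tau=\alpha/\eta$. It has cost $O(nk)$, and
$$\|K^\tau\|\le\alpha+\sqrt{\tau\beta},\qquad\|K-K^\tau\|_1\le\beta+\alpha^2/\tau.$$
Applying (3) to $K^\tau$ gives $|\langle\Gamma,K\rangle|\le C(\eta\alpha+\beta)$. Hence $\Delta$ is incompressible, and $\Delta-\tilde\Delta=\Theta-\tilde\Theta$ is incompressible even for the machine with extra input. By subtraction, $\tilde\Delta$ is incompressible.

For (5), put $V=Y_2-\hat\Theta$. Matrix Bernstein and (S.1) give $\|V\|_{\rm op}\lesssim\lambda$. We have
$$D_b=(\Delta-\tilde\Delta)bV-\Delta b(Y_2-\Theta)+\tilde\Delta b(Y_2-\tilde\Theta).$$
By (4) and (2), $D_b$ is entrywise within $\sqrt\lambda/8$ of $D'=(\Delta-\tilde\Delta)bV$.

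Each entry of $D_b$ is an average of terms bounded by 2. By Hoeffding's inequality, some sample of $O(\lambda^{-1}\log n)$ averaging indices gives a kernel $D^\circ$ that is entrywise within $\sqrt\lambda/8$ of $D_b$. The kernel $K=D^\circ\mathbf 1\{|D^\circ|>\sqrt\lambda/2\}$ has cost $\tilde O(n/\lambda)$. With the extra input, so does $KVb$. Since $|D'-D^\circ|\le\sqrt\lambda/4$,
$$\tfrac12\|K\|^2\le\langle K,D'\rangle=\langle\Delta-\tilde\Delta,KVb\rangle\lesssim\lambda^{3/2}\|K\|.$$
Finally, $|D_b|\mathbf 1\{|D_b|>\sqrt\lambda\}\le2|K|$. ∎

## S2 Coding lemmas

For i.i.d. uniform points $y_i$ and independent signs $\epsilon_i$, define
$$\|f\|_{(\ell)}=E\Big|\ell^{-1/2}\sum_{i\le\ell}\epsilon_if(y_i)\Big|\le\min\{\|f\|,\ \sqrt\ell\,\|f\|_1\}.$$
The following converse is classical (Johnson and Schechtman, 1989).

**Lemma S1.** *Every $f$ splits as $f'+f''$ with $\|f'\|+\sqrt\ell\,\|f''\|_1\le C\|f\|_{(\ell)}$.*

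*Proof.* Assume $f\ne0$. Put $\tau=6\sqrt\ell\,\|f\|_{(\ell)}$, $S^2=\sum f(y_i)^2$ and $f'=f\mathbf 1\{|f|\le\tau\}$. Khintchine's inequality gives $ES\le\tau/4$, so $P(S\le\tau)\ge3/4$. Thus $(Ee^{-f^2/\tau^2})^\ell\ge3/(4e)$, which yields $\|f'\|^2\le C\tau^2/\ell$. The disjoint events on which exactly one $|f(y_i)|$ exceeds $\tau$ give $\frac34\ell\|f''\|_1\le ES$. ∎

**Lemma S2 (Chaining).** *Let $\Delta$ be incompressible, let $\gamma\ge1$, and let $k_0\le d$ be a power of two. Suppose that for each $k=k_0,2k_0,\dots,d$ there is $K_k$ of cost at most $\gamma nk$ with $K-K_k=H'+H''$, $\|H'\|\le\alpha/\sqrt k$ and $\|H''\|_1\le\beta$. Then*
$$|\langle\Delta,K\rangle|\le C\lambda\sqrt{\gamma k_0}\,\|K\|+C(\log n)(\lambda\sqrt\gamma\,\alpha+\beta).$$

*Proof.* Apply (1) to $K_{k_0}$ and to each $K_{2k}-K_k$, and use $\|K-K_d\|_1\le\lambda\alpha+\beta$. ∎

The next lemma encodes each row of a bilinear kernel by about $k$ numbers. Its inputs lie on our finite grid, so all transmitted numbers are exact rationals with $O(\log n)$ bits.

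**Lemma S3 (Coding rows).** *Let $m\le n$ and $\lambda\le\Lambda\lesssim\lambda$. For $x,y\in[n]$, let $u_x,v_x\in[-1,1]^m$, and let operators on $L^2([m])$ satisfy*
$$M_{xy}M_{xy}^*\preceq P_{xy}\preceq2\Lambda^2I,\qquad M_{xy}^*M_{xy}\preceq Q_{xy}\preceq2\Lambda^2I.$$
*Suppose a decoder can compute these operators, for all $x$, from its side information and an $\tilde O(m)$-bit record of $y$. Put $P_x=E_yP_{xy}$, $Q_x=E_yQ_{xy}$ and*
$$\kappa^2=E_x\big\{\|v_x\|^2\langle u_x,P_xu_x\rangle+\|u_x\|^2\langle v_x,Q_xv_x\rangle\big\}.$$
*For each $k$ dividing $d$, a message of $\tilde O(nk+dm)$ bits lets the decoder produce $\hat u_x,\hat v_x\in[-1,1]^m$ such that:*

*(i) $\langle\hat u_x,P_x\hat u_x\rangle\lesssim\langle u_x,P_xu_x\rangle+\lambda^4$, and likewise for $v_x$ and $Q_x$;*

*(ii) the kernel $\langle u_x,M_{xy}v_x\rangle-\langle\hat u_x,M_{xy}\hat v_x\rangle$ equals $H'+H''$, where $\lambda\sqrt k\|H'\|+\|H''\|_1\lesssim\lambda(\kappa+\lambda^2)$.*

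*Proof.* Draw uniform $y_1,\dots,y_d$ and signs $\epsilon_1,\dots,\epsilon_d$. Send the signs and the $d$ records. The decoder can then compute $\tilde P_x=d^{-1}\sum_iP_{xy_i}$ and the analogous $\tilde Q_x$.

Split $[d]$ into $k$ blocks $I_j$ of size $\ell=d/k$. For each $x$, send the $k+4$ numbers
$$\sum_{i\in I_j}\epsilon_i\langle u_x,M_{xy_i}v_x\rangle\ \ (j\le k),\qquad\|u_x\|^2,\quad\|v_x\|^2,\quad\langle u_x,\tilde P_xu_x\rangle,\quad\langle v_x,\tilde Q_xv_x\rangle.$$
The decoder returns the first pair of grid vectors in $[-1,1]^m$ giving the same numbers.

Let $\zeta=C\Lambda^2\log n/d\lesssim\lambda^4$. Apply matrix Bernstein after conjugating by $(P_x+\zeta I)^{-1/2}$. On an event $\mathcal E$ of probability at least $1/2$,
$$\tfrac12(P_x+\zeta I)\preceq\tilde P_x+\zeta I\preceq\tfrac32(P_x+\zeta I)$$
for all $x$, and likewise for $Q_x$. On $\mathcal E$ we therefore have $\langle\hat u_x,P_x\hat u_x\rangle\le3\langle u_x,(P_x+\zeta I)u_x\rangle$. This and its analogue for $v_x$ prove (i).

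Fix $x$ and drop its subscript. If $u$ or $v$ is zero, the row is decoded exactly. Otherwise put
$$a=\zeta+\frac{\langle u,Pu\rangle}{\|u\|^2}+\frac{\langle v,Qv\rangle}{\|v\|^2},\qquad S=(I+P/a)^{-1/2},\qquad T=(I+Q/a)^{-1/2}.$$
On $\mathcal E$, both the true pair and the decoded pair lie in the deterministic set
$$\{(u',v'):\|S^{-1}u'\|\le2\|u\|,\ \|T^{-1}v'\|\le2\|v\|\}.$$
Let $\mathcal F$ be the class of differences of two functions $y\mapsto\langle u',M_yv'\rangle$ indexed by this set.

The operators $SM_yT$ have norm at most $\sqrt2\Lambda$, and both of their second-moment operators have norm at most $a$. Matrix Bernstein gives
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le d}\epsilon_if(y_i)\Big|^2\lesssim d\,a\,\|u\|^2\|v\|^2.$$
Put $G_j(f)=\ell^{-1/2}\sum_{i\in I_j}\epsilon_if(y_i)$. By symmetrization and contraction,
$$E\sup_{f\in\mathcal F}\Big|\frac1k\sum_j|G_j(f)|-\|f\|_{(\ell)}\Big|^2\lesssim\frac{a\|u\|^2\|v\|^2}{k}.$$

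The error $f_x$ in row $x$ has $G_j(f_x)=0$ for all $j$, and it belongs to $\mathcal F$ on $\mathcal E$. Hence some outcome in $\mathcal E$ has $E_x\|f_x\|_{(\ell)}^2\lesssim(\kappa^2+\lambda^4)/k$. Apply Lemma S1 to each row and use $k\ell=d$. ∎

## S3 A basic inequality for configurations

For a set $U$ of variables, multiply the weights in $U$ and all kernels touching $U$, and average over $U$. Call the result $\Phi_U$; it is a function of the remaining variables. Put $N_U=\|\Phi_U\|$, with $N_\emptyset=1$. By Jensen's inequality, $N_U$ does not increase as $U$ grows. We use two further facts.

**(F1)** Suppose $\|B_{uv}\|_{\rm op}\lesssim\lambda$. Then $|\Phi_{uv}|\lesssim\lambda$ pointwise. Also, the $L^2$ norm of $\Phi_u$ in the variable $v$ is $\lesssim\lambda$ for all values of the other variables.

**(F2)** Replace the range of each $v\in U$ by an independent i.i.d. sample of size $m_v$, and denote the resulting average by $\Phi_U^\circ$. Expand its square according to which sample indices coincide. This gives
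$$E\|\Phi_U^\circ\|^2\le\sum_{S\subseteq U}N_{U\setminus S}^2\prod_{v\in S}m_v^{-1}.$$

**Proposition S4.** *Let $B_{xy}=\Delta$ be incompressible, and let $\|B_{pq}\|_{\rm op}\lesssim\lambda$. Variables other than $x,y$ may range over any sets of size $O(n)$.*

*(a) For a configuration on $x,y,p,q$, put $\beta(x,p)^2=B_{xp}(x,p)^2+E_{p'}B_{xp}(x,p')^2$. Then*
$$|t|\lesssim\lambda\big(N_p+\|\beta\,\Phi_q\|+\lambda\|B_{xp}\|+\lambda^2\big).$$

*(b) For a configuration on $x,y,p,q,o$,*
$$|t|\lesssim\lambda(N_{pq}+N_{po}+N_{qo}+\kappa_0)+\lambda^{1/2}N_{pqo}.$$

*Proof.* Absorb the weights into kernels other than $B_{xy}$ and $B_{xp}$. Replace the ranges of $p$ and $q$ by independent samples of size $m$.

* In (a), take $m=d$ and $k_0=1$.
* In (b), take $m=\lceil\sqrt{n/\lambda}\rceil\ge d$ and $k_0=1/\lambda$, and also sample $k_0$ values of $o$.

Matrix Bernstein, applied first to rows and then to columns, shows that the sampled $B_{pq}$ has operator norm at most some $\Lambda\lesssim\lambda$ with probability $1-O(n^{-10})$. The complement contributes negligibly.

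Let $u_x,v_x,u'_y,v'_y$ be the sampled rows of $B_{xp},B_{xq},B_{yp},B_{yq}$. Put
$$D_{xy}(p,q)=B_{pq}(p,q)\,E_o\{B_{xo}B_{yo}B_{po}B_{qo}\},$$
omitting the last factor in (a). This is an average of copies of $B_{pq}$ multiplied on each side by bounded functions, so $\|D_{xy}\|_{\rm op}\le\Lambda$. The kernel
$$K^\circ(x,y)=\langle u_xu'_y,\ D_{xy}(v_xv'_y)\rangle$$
satisfies $E\langle\Delta,K^\circ\rangle=t$. With $\beta_x^2=u_x^2+\|u_x\|^2$, define
$$\kappa_1^2=E_{x,y}\|D_{xy}^*(u_xu'_y)\|^2,\qquad\kappa_2^2=E_{x,y}\|\beta_xD_{xy}(v_xv'_y)\|^2.$$

As side information, send the sampled $B_{pq}$ and all sampled kernels touching $o$. This takes $\tilde O(nk_0)$ bits and determines every $D_{xy}$. Fix a power of two $k\in[k_0,d]$ and apply Lemma S3 twice.

*First encode $(u'_y,v'_y)$*, with the roles of $x$ and $y$ exchanged, using
$$M=u_xD_{xy}v_x,\qquad P=u_xD_{xy}D_{xy}^*u_x,\qquad Q=v_xD_{xy}^*\beta_x^2D_{xy}v_x.$$
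Here $\kappa^2\le\kappa_1^2+\kappa_2^2$. By (i), substituting the decoded vectors $\hat u'_y,\hat v'_y$ changes each $\kappa_i^2$ into a quantity $\lesssim\kappa_i^2+\lambda^4$.

*Next encode $(u_x,v_x)$*, using $M=\hat u'_yD_{xy}\hat v'_y$, $P=MM^*$ and $Q=M^*M$. We have
$$\|v_x\|\,\|M^*u_x\|\le\|D_{xy}^*(u_x\hat u'_y)\|,\qquad\|u_x\|\,\|Mv_x\|\le\|\beta_xD_{xy}(v_x\hat v'_y)\|.$$
So this application has $\kappa\lesssim\kappa_1+\kappa_2+\lambda^2$.

Since $dm\le m^2=O(nk_0)$, the fully decoded kernel has cost $\tilde O(nk)$. Lemma S2 now gives
$$|\langle\Delta,K^\circ\rangle|\lesssim\lambda\big(\sqrt{k_0}\,\|K^\circ\|+\kappa_1+\kappa_2+\lambda^2\big).\tag{S.2}$$

It remains to average over the samples. In (a), $\|K^\circ\|\le\kappa_1$, and expanding the squares gives
$$E\kappa_1^2\le N_p^2+\|B_{xp}\|^2/d,\qquad E\kappa_2^2\le C\big(\|\beta\Phi_q\|^2+\|B_{xp}\|^2/d\big).$$
In (b), (F1) gives $N_p,N_q\lesssim\lambda$. Then (F2) and $1/m\le\lambda^2$ give
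$$E(\kappa_1^2+\kappa_2^2)\lesssim N_{po}^2+N_{qo}^2+\lambda^3+1/m,$$
$$E\|K^\circ\|^2\lesssim N_{pqo}^2+\lambda(N_{pq}^2+N_{po}^2+N_{qo}^2)+\lambda^4.$$
Substitute these bounds in (S.2). ∎

**Lemma S5.** *If the edges of a path $1,2,3,4$ in a configuration carry incompressible kernels, then $N_{23}\lesssim\lambda^2$.*

*Proof.* Fix all other variables. By (F1), $|\Phi_{23}|\le\Lambda$ for some $\lambda\le\Lambda\lesssim\lambda$. Replace $B_{14}$ by $J=\Phi_{23}/\Lambda$, and the weights at 1 and 4 by one. The new configuration has value $\Lambda\|J\|^2$.

Apply Proposition S4(a) with $(x,y,p,q)=(1,2,4,3)$. The operator norm of $B_{34}$ gives $N_4\lesssim\lambda\|J\|$. Fact (F1) for $B_{23}$ gives $\|\beta\Phi_3\|\lesssim\lambda\|J\|$. Hence $\Lambda\|J\|^2\lesssim\lambda^2\|J\|+\lambda^3$, so $\|J\|\lesssim\lambda$. ∎

## S4 Proof of Theorem 2

Variables outside the stated subgraph can be fixed and absorbed into the weights.

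**Two disjoint edges** $xy,pq$. Proposition S4(a) and (F1) give $|t|\lesssim\lambda^2$.

**Three disjoint edges** $xy,pq,p'q'$. Let $U\subseteq\{p,q,p',q'\}$.

* If $U$ is nonempty, (F1) gives $N_U\lesssim\lambda$.
* If $|U|=4$, the previous case gives $N_U\lesssim\lambda^2$.
* If $|U|=3$, then $\|\Phi_U\|_\infty\lesssim\lambda$ by (F1). Fixing $x,y$ and using the sign of $\Phi_U$ as the weight of the fourth variable gives $\|\Phi_U\|_1\lesssim\lambda^2$. Hence $N_U\lesssim\lambda^{3/2}$.

Sample $1/\lambda$ values of each of these four variables. The resulting kernel $K^\circ(x,y)$ has cost $\tilde O(n/\lambda)$, and $E\|K^\circ\|^2\lesssim\lambda^4$ by (F2). Thus (1) gives $|t|\lesssim\lambda^{5/2}$.

**The house.** Label it as a triangle $pqo$ together with the edges $px,xy,yq$. Each edge of the triangle is the middle edge of a three-edge path. Lemma S5 gives $N_{pq},N_{po},N_{qo},N_{pqo}\lesssim\lambda^2$, and Proposition S4(b) applies.

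For $K_4$, the bounds $N_p,N_q\lesssim\lambda$ are too weak. We split an edge into two nearly bounded pieces, each of which behaves better at one endpoint.

**Lemma S6.** *Let $\Delta$ be incompressible and $\lambda\le\Lambda\lesssim\lambda$. Let $\Sigma_1,\Sigma_2$ be positive semidefinite kernels with entries in $[-1,1]$ and $\max_xE_{x'}|\Sigma_i(x,x')|\le\Lambda^2$. Then $\Delta=S_1+S_2$, with $\|S_i\|_\infty\le C\log n$ and*
$$V:=\langle S_1,\Sigma_1S_1\rangle+\langle S_2,S_2\Sigma_2\rangle\lesssim\kappa_0^2.$$

*Proof.* Minimize $V$ subject to $S_1+S_2=\Delta$ and $\|S_2\|_\infty\le h$, where $h\ge1$ will be a multiple of $\log n$. Put $K=\Sigma_1S_1$ and $H=K-S_2\Sigma_2$. First-order optimality says that $S_2$ maximizes $\langle\cdot,H\rangle$ on the cube. Hence $\langle S_2,H\rangle=h\|H\|_1$, and
$$\langle\Delta,K\rangle=V+h\|H\|_1.\tag{S.3}$$

We encode $K$. Fix a power of two $k\le d$, and put $\eta=\Lambda^2/\sqrt k$ and $m=dk$.

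*A sampling step.* This is Maurey's empirical method. Given a kernel $F$, draw uniform $x_1,\dots,x_m$. Randomly round each $\Sigma_i(x,x_j)$ to $J(x,j)\in\{0,\pm1\}$, preserving its mean and mean absolute value. The kernel $m^{-1}\sum_jJ(x,j)F(x_j,y)$ is unbiased for $\Sigma_iF$, with mean squared $L^2$ error at most $\Lambda^2\|F\|^2/m\le\eta^2\|F\|^2$. So some outcome has error at most $2\eta\|F\|$, with at most $4nm\Lambda^2=\tilde O(nk)$ nonzero entries in $J$.

*Encoding the columns.* Let $\Pi_i$ be the spectral projection of $\Sigma_i$ on eigenvalues at least $\eta$. Since $\operatorname{tr}\Sigma_i\le1$, its rank is at most $\nu=d\sqrt k$. Let $\mathcal V$ be spanned by the range of $\Pi_1$ and the columns of $S_2\Pi_2$, so $\dim\mathcal V\le2\nu$. Choose an orthonormal basis of $\mathcal V$ that starts with the eigenvectors of $\Sigma_1$ in the range of $\Pi_1$. The decoder works only with coordinates in this basis; the basis itself is not sent.

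The sampling step approximates $S_2\Pi_2\Sigma_2$ within $2h\eta$ by a kernel $\tilde K$ with columns in $\mathcal V$. Sending $J$ and the coordinates of the $m$ sampled columns specifies the coordinates of $\tilde K$ in $\tilde O(nk+m\nu)$ bits. Also,
$$\Sigma_1\Pi_1S_1-\tilde K=H+H_0,\qquad\|H_0\|\le5h\eta.$$

Each $\|\cdot\|_{(\ell)}$ is an $L^1$ norm on $\mathcal V$. By Talagrand's theorem, $\tilde O(\nu^2)$ bits describe these norms within a factor 2, for all powers of two $\ell\le d$. Send these descriptions and the retained eigenvalues of $\Sigma_1$.

For column $y$, put $a_y=\|H_0(\cdot,y)\|+h\eta$ and $c_y=\|H(\cdot,y)\|_1$. If $a_y<c_y$, let $\ell_y=1$. Otherwise let $\ell_y$ be the largest power of two not exceeding $\min\{d,a_y^2/c_y^2\}$. Send $\ell_y$.

The decoder chooses $F_y$ in the range of $\Pi_1$, with $\|F_y\|\le2h$, to minimize its approximation of $\|\Sigma_1F_y-\tilde K(\cdot,y)\|_{(\ell_y)}$. The vector $\Pi_1S_1(\cdot,y)$ is feasible, so
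$$\|\Sigma_1F_y-\Sigma_1\Pi_1S_1(\cdot,y)\|_{(\ell_y)}\le C(a_y+\sqrt{\ell_y}\,c_y).$$
This difference splits into a part of $L^2$ norm at most $Ca_y$ and a part of $L^1$ norm at most $C(c_y+\lambda a_y)$. For $a_y<c_y$ this follows from $\|\cdot\|_{(1)}=\|\cdot\|_1$, and otherwise from Lemma S1.

*Encoding the rows.* Apply the sampling step to $\Sigma_1F$, where $F$ has columns $F_y$. Send the new $J$ and the values of the retained eigenvectors at the $m$ sample points. The decoder obtains a kernel $K_k$ with $K-K_k=H'+H''$, where
$$\|H'\|\le Ch\Lambda^2/\sqrt k,\qquad\|H''\|_1\le C\|H\|_1+Ch\lambda\Lambda^2.$$
Its cost is $\tilde O(nk+m\nu+\nu^2)\le\gamma nk$, with $\gamma\lesssim1+d^{5/2}/n$.

Since $\|K\|\le2h\Lambda^2$, Lemma S2 and (S.3) give
$$V+h\|H\|_1\le C_2(\log n)\|H\|_1+\tilde O(h\lambda^3\sqrt\gamma),$$
where $C_2$ does not depend on $h$. Take $h=C_2\log n$ and use $\lambda^3\sqrt\gamma\lesssim\kappa_0^2$. ∎

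**The clique $K_4$.** Put $G(x,x')=E_y\Delta(x,y)\Delta(x',y)$. For each of the four variables $v$, let
$$\Sigma_v(x,x')=b_v(x)b_v(x')G(x,x')^2.$$
These kernels are positive semidefinite by the Schur product theorem, and $E_{x'}G(x,x')^2\le\|\Delta\|_{\rm op}^2$.

Apply Lemma S6 on the edge $12$ with $(\Sigma_1,\Sigma_2)$, and on the edge $34$ with $(\Sigma_3,\Sigma_4)$. This splits $t$ into four terms. In each term, call $p\in\{1,2\}$ and $q\in\{3,4\}$ the endpoints at which the chosen pieces are controlled, and call their partners $x$ and $y$.

Then $N_p^2$ and $N_q^2$ are exactly the quadratic forms bounded in Lemma S6, so $N_p,N_q\lesssim\kappa_0$. The edges $xy,xq,qp,py$ still carry $\Delta$, so $N_{pq}\lesssim\lambda^2$ by Lemma S5. Rescaling the pieces to $[-1,1]$ costs only logarithms. Proposition S4(b), with a dummy variable $o$, gives $|t|\lesssim\lambda\kappa_0$. ∎

## S5 Proofs of Theorem 3 and Corollary 5(a)

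Condition on $X,Y_1,Y_2,Y_3$, and assume (S.1) and the conclusions of Lemma 1. The exceptional event contributes $O(n^{-5})$. Truncation can only reduce the error, so we ignore it.

### S5.1 Books

In a book, every edge meets a hub. Indeed, consider the defining $K_{2,3}$. An edge between two of its three pages would create a house. Any other edge avoiding the hubs would create three disjoint edges.

Put $\delta(x,x',y)=\Delta(x,y)\Delta(x',y)-\tilde\Delta(x,y)\tilde\Delta(x',y)$.

**Lemma S7.** *Consider a book term of (6), and write each page factor as $\tilde\Delta_{xy}\tilde\Delta_{x'y}+\delta$. Every term of the expansion with at least three factors $\delta$ has absolute value $\lesssim\lambda\kappa_0$.*

*Proof.* Keep the hubs and three pages $y_1,y_2,y_3$ carrying $\delta$, and fix the other variables. The kernels between pages are $\hat\Theta$ or 1. The page weights are products of columns of $\hat\Theta$. The kernel between the hubs is bounded.

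Let each page range over two copies of $[n]$. On the first copy its kernels to the hubs are $\Delta$. On the second they are $\tilde\Delta$, and its weight changes sign. Up to a constant factor, this is a configuration. Whenever an incompressible kernel is needed at a page, we treat its two copies separately.

Apply Proposition S4(b) with $(x,y,p,q,o)=(x,y_1,x',y_2,y_3)$. For $j=2,3$, the path $y_1,x',y_j,x$ and Lemma S5 give $N_{x'y_j}\lesssim\lambda^2$. Hence also $N_{x'y_2y_3}\lesssim\lambda^2$. It remains to show that $N_{y_2y_3}\lesssim\lambda^{3/2}$.

Fix $y_1$. Up to a constant, $\Phi_{y_2y_3}$ equals
$$Q(x,x')=E_{y_2}\,b'(y_2)\,\delta(x,x',y_2)\,D_{b[y_2]}(x,x'),$$
where $|b'|\le1$ and $b[y_2]\in\mathcal B$. Put $\psi^2=E_{y_2}D_{b[y_2]}^2$. By (5), $\psi^2\le\lambda+e$ pointwise, where $e\ge0$ and $\|e\|_1\lesssim\lambda^3$. Also $|Q|\le2\psi$.

Let $J$ be $Q/\sqrt\lambda$ clipped to $[-1,1]$. Apply Proposition S4(a) with $(x,y,p,q)=(x,y_2,x',y_3)$ and $B_{xp}=J$. We have $N_p\lesssim\lambda\|J\|$ and
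$$\|\beta\Phi_q\|^2\le E\beta^2\psi^2\le2\lambda\|J\|^2+2\|e\|_1.$$
Therefore
$$\sqrt\lambda\,\|J\|^2\le\langle J,Q\rangle\lesssim\lambda^{3/2}\|J\|+\lambda^{5/2},$$
so $\|J\|\lesssim\lambda$. Since $Q^2\le4\lambda J^2+4e$ pointwise, $\|Q\|^2\lesssim\lambda^3$. ∎

### S5.2 Bias and variance

The estimator is multilinear in the independent entries of $Z$. By (S.1), its conditional mean is obtained by replacing $Z$ with $\Delta$, up to $O(\rho)$. Including tuples with repeated nodes changes the result by $O(1/n)$. Comparing with (6), Theorem 2 and Lemma S7 bound the bias by $O(\rho)+\tilde O(b_n)$.

For the variance, expand the estimator into boundedly many averages of monomials $\prod_{e\in F}Z_e$ with bounded coefficients. Two monomials are independent unless they share a pair of nodes. Suppose their shared pairs form a graph $J$ with $e_J$ edges, $v_J$ non-isolated vertices and $c_J$ components. Their covariance is $O(\rho^{-e_J})$, and a fraction $O(n^{-v_J})$ of pairs of tuples overlap in this way. The variance is thus bounded by a finite sum of constant multiples of
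$$n^{-v_J}\rho^{-e_J}=n^{-c_J}\prod_{\text{blocks }B\text{ of }J}n^{e_B-v_B+1}d^{-e_B}.\tag{S.4}$$

Under the rule for $d<n^{1/3}$, $J$ is a star or a triangle. The variance is $O(1/(nd)+d^{-3})=O(\varepsilon^2)$.

Under the other rule, every monomial is indexed by a light graph. This includes those arising from books, since they have a two-vertex cover and at most two pages.

Every block of a light graph is an edge, a cycle or a diamond. To see this, note that a 2-connected non-cycle on at least five vertices contains a theta graph on at least five vertices. A theta graph on five vertices is a house or $K_{2,3}$. A larger one contains a cycle of length at least six or a 5-cycle with a pendant edge, and hence three disjoint edges. On four vertices, the only 2-connected non-cycles are the diamond and $K_4$.

A light graph also has at most one diamond block, since two would contain three disjoint edges.

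In (S.4), an edge contributes $1/d$, a cycle at most $n/d^3=O(1)$, and a diamond $n^2/d^5$. Using $d^2\le n$, the variance is
$$O\Big(\frac1{nd}+\frac1{d^3}+\frac n{d^5}\Big)=O\Big(\frac n{d^5}\Big)=O(\varepsilon^2).$$

Finally, $\rho\le n^{-0.55}$ under (2). If the original $d$ exceeds $n^{0.45}$, all error terms after thinning are $O(n^{-0.53})$. This proves the first bound of Theorem 3. The second follows from $E|t(R,\Theta)-t(R,w)|\le Cn^{-1/2}$, identity (7) and Young's inequality. ∎

### S5.3 The bootstrap

For large enough $c_0$, Theorem 3 and (7) give $E|\hat T_n-t(R,\Theta)|=o(n^{-1/2})$ uniformly. The Hoeffding decomposition gives
$$t(R,\Theta)-t(R,w)=\frac1n\sum_i\{g_w(X_i)-r\,t(R,w)\}+O_P(1/n).$$
The summands are bounded, so the Berry–Esseen theorem gives uniform asymptotic normality.

Replacing one edge at a time shows that $\|g_{\hat\Theta}-g_\Theta\|_1\le rs\|\Delta\|_{\rm op}=o_P(1)$. Also $E|g_\Theta(i)-g_w(X_i)|^2=O(1/n)$. Hence $n\operatorname{var}^*(\hat T_n^*)-\sigma^2(w)\to0$ in probability, uniformly in $w$. The Berry–Esseen theorem for the multiplier sum completes the proof. ∎

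## S6 Proof of Theorem 4

For the term $n^{-1/2}$, compare $w=\mathbf 1\{x,y\le p\}$ at $p=1/2$ and at $p=1/2+n^{-1/2}/10$. The densities differ by order $n^{-1/2}$. The Kullback–Leibler divergence is at most $1/10$, even if the indicators $\mathbf 1\{X_i\le p\}$ are revealed. Le Cam's two-point bound applies. We now construct a pair for the term $\varepsilon$.

### S6.1 The two graphons

Let $m=\lceil C_3/\varepsilon\rceil\ge C_3d$, with $C_3$ large. Each node has a uniform class in $\{1,2,3,4\}$ and independent uniform vectors $\alpha,\beta\in\{\pm1\}^m$. For two nodes, put
$$f_\alpha=\sin\Big(m^{-1/2}\sum_k\alpha_k\alpha'_k\Big),$$
and define $f_\beta$ likewise. For $a\in[-1/4,1/4]^5$, define a step graphon according to the pair of classes $uv$:
$$w_a=\frac12+\begin{cases}a_{uv}f_\alpha,&uv\in\{13,23\},\\a_{uv}f_\beta,&uv\in\{14,24\},\\a_{12}f_\alpha f_\beta,&uv=12,\\0,&\text{otherwise.}\end{cases}$$
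Let $a^0$ be $a$ with $a_{12}$ set to zero.

The difference $t(R,w_a)-t(R,w_{a^0})$ is a polynomial in $a$ of degree at most $s$. Consider its coefficient of $a_{12}a_{13}a_{23}a_{14}a_{24}$. Each perturbation has mean zero in either endpoint. So five selected edges of $R$ contribute nothing if some vertex meets exactly one of them. Each class has only two or three edge ends, which must therefore meet at a single vertex. Thus only diamonds contribute.

The coefficient is consequently $c_R\tau_m^2$, where $c_R>0$ and $\tau_m$ is the triangle density of $f_\alpha$. This density is the sum of the cubed Fourier coefficients on the cube. With $\theta=m^{-1/2}$,
$$\tau_m=\operatorname{Im}(\cos^3\theta+i\sin^3\theta)^m\sim e^{-3/2}m^{-1/2}.$$
All norms on polynomials of bounded degree in five variables are equivalent. Hence some $a$ satisfies
$$|t(R,w_a)-t(R,w_{a^0})|\ge c/m.\tag{S.5}$$

### S6.2 Bounding the divergence

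Reveal the classes. The edges outside the block $12$ have the same joint law in both models. Inside that block, the edges under $a^0$ are i.i.d. $\mathrm{Bernoulli}(\rho/2)$ and independent of the rest. The chain rule and Jensen's inequality give
$$\mathrm{KL}(P_a\|P_{a^0})\le C\rho\sum_{ij\text{ in block }12}E_a\big[E_a(f_\alpha f_\beta\mid\mathcal G_{ij})^2\big].\tag{S.6}$$
Here $\mathcal G_{ij}$ consists of the classes and all edge indicators except $A_{ij}$. Our bounds will be uniform in the classes.

*Reduction to one coordinate.* Fix $ij$ and regard $f_\alpha$ as a function of $z_k=\alpha_{ik}\alpha_{jk}$. Its multilinear extension $\bar f$ has $\bar f(0)=0$ and $|\partial_k\bar f|\le m^{-1/2}$. Hence
$$f_\alpha=\sum_kz_k\int_0^1\partial_k\bar f(tz)\,dt,$$
where the $k$-th integral does not involve $z_k$. The same holds for $f_\beta$.

The joint law is invariant under permuting the coordinates of all $\alpha$ vectors, and separately of all $\beta$ vectors. So the $m^2$ terms in the expansion of $f_\alpha f_\beta$ have the same conditional mean.

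Now condition also on all latent coordinates except the first coordinates of the $\alpha$ and $\beta$ vectors. Jensen's inequality bounds each summand in (S.6) by
$$m^2E\big[E(U\mid\mathcal G_{ij},\text{ other coordinates})^2\big],\qquad U=\alpha_{i1}\alpha_{j1}\beta_{i1}\beta_{j1}.\tag{S.7}$$

*Comparison with erasures.* For another pair $uv$, put $\chi_1=\alpha_{u1}\alpha_{v1}$, $\chi_2=\beta_{u1}\beta_{v1}$ and $\chi_3=\chi_1\chi_2$. Its edge probability is $\rho(p_0+\sum_kp_k\chi_k)\in[\rho/4,3\rho/4]$. Here $|p_1|,|p_2|\le1/(4\sqrt m)$ and $|p_3|\le1/(4m)$, with $p_3=0$ outside the block $12$.

Given the other observations, seeing $A_{uv}$ increases the expected squared conditional mean of $U$ by
$$\frac{\operatorname{cov}(U,A_{uv})^2}{\operatorname{var}A_{uv}}\le q\operatorname{cov}(U,\chi_1)^2+q\operatorname{cov}(U,\chi_2)^2+\frac qm\operatorname{cov}(U,\chi_3)^2,\qquad q=\frac{3\rho}m.$$
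The last term is absent outside the block $12$.

Replace $A_{uv}$ by an observation with four mutually exclusive outcomes:

* it reveals $\chi_1$ with probability $q$;
* it reveals $\chi_2$ with probability $q$;
* in the block $12$ only, it reveals both with probability $q/m$;
* otherwise it reveals nothing.

Revealing $\chi_k$ gains at least $\operatorname{cov}(U,\chi_k)^2$, so the replacement cannot decrease (S.7). Make this replacement for every pair other than $ij$, one at a time.

*Counting paths.* The conditional mean of $U$ now vanishes unless $i$ and $j$ are joined both by a path revealing $\chi_1$ and by a path revealing $\chi_2$. Indeed, if one of these paths is missing, flipping the corresponding signs on the component of $i$ preserves the observations and changes the sign of $U$.

If the two paths coincide, they lie in the bipartite block $12$ and have length at least 3. This has probability at most
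$$\sum_{\ell\ge3}n^{\ell-1}(q/m)^\ell\le\frac{Cd^3}{nm^6}.$$

If they differ, their union contains the first path and an ear attached to it. This subgraph has $\ell\ge4$ edges, because the pair $ij$ is absent, and it has $\ell-2$ vertices besides $i$ and $j$. The probability is at most
$$\sum_{\ell\ge4}\ell^3n^{\ell-2}(3q)^\ell\le\frac{Cd^4}{n^2m^4}.$$

Substituting in (S.6) and (S.7) gives
$$\mathrm{KL}(P_a\|P_{a^0})\le C\Big(\frac{d^4}{m^4}+\frac{d^5}{nm^2}\Big)\le\frac1{10}$$
for large $C_3$. Together with (S.5), Le Cam's bound gives $\mathcal R(n,d)\ge c\varepsilon$. This proves Theorem 4. Corollary 5(b) follows because $\sqrt n\,\varepsilon\to\infty$ when $d=o(n^{2/5})$. ∎
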